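# The Price of Correlated Disturbances in Distributed LQG Control with Communication Delays: Platoons, Trees and General Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study state-feedback LQG control of $M$ subsystems on a network where messages and physical effects travel one link per time step, and where the white process noise is correlated across subsystems. A single gust, meaning a covariance of rank one, can be handled by a Riccati recursion. We determine how much more an arbitrary covariance of the same power can cost than the worst single gust. For plants that are stabilizable by local feedback and have a bounded condition number from input to performance output, the largest ratio is of exact order $\log M$ on a chain and $\log^2M$ over trees. Over general networks it is $M^{1-o(1)}$, already at degree three. Each upper bound is achieved by one linear time-invariant controller that does not depend on the covariance. The lower bounds hold against all nonlinear controllers that know the covariance, and use constructed plants whose local state dimension grows with $M$.

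## I. INTRODUCTION

The vehicles of a platoon drive through the same wind, so their disturbances are correlated. They also learn about one another with a delay that grows with distance. A vehicle must therefore infer, from what it has heard so far, the disturbances that have already struck the others. How well it can do so depends on a covariance matrix that is large and rarely known.

If messages travel at least as fast as physical effects, the information structure is partially nested and linear control is optimal [2]. For independent disturbances, the problem splits into centralized problems, one for each source, and the optimal gains come from Riccati equations that do not involve the covariance [3]. Feyzmahdavian, Alam and Gattami [1] solved the three-vehicle problem with correlated disturbances. Their gains solve a coupled linear system that contains the covariance, and they left longer platoons for future work. General delay patterns can be treated by quadratic programming [4], and worst-case criteria by linear matrix inequalities [5], [6]. These methods compute a controller for a given plant. They do not say how the effect of correlation grows with the network.

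In this work we ask whether a network that can reject every single gust can also reject their mixtures. Under centralized information it can, at no extra cost. Under delayed information a vehicle may be unable to tell which gust it is observing. We call the resulting loss the *price of correlation*.

The main contribution is to determine this price for well-conditioned, locally stabilizable plants. Its largest value is $\Theta(\log M)$ on a chain, $\Theta(\log^2M)$ over trees, and $M^{1-o(1)}$ over general networks. On a chain it is also at most proportional to the rank of the covariance, whatever the number of vehicles.

The proofs reduce the price to a distance constant for a pattern of matrix entries. For triangular patterns this constant is one [7], [8]. Davidson and Power [9] showed that it is unbounded over general patterns; see [10] for later work. We need its growth for the patterns that networks generate. Our upper bounds combine [7] with dyadic splitting, as in [11], and a standard averaging argument. The lower bounds borrow random bases [12] and an uncertainty estimate for two bases [13] from quantum information, as well as Feige's sampled products [14] and a theorem of Frankl and Rödl [15].

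Section II formulates the problem and Section III states the results. Section IV derives the controllers, Section V proves the lower bounds, and Section VI concludes.

### Notation

We write $\|\cdot\|$ for the Euclidean, $\ell^2$ or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The submatrix of $L$ with block rows $P$ and block columns $E$ is $L_{P,E}$. It is extended by zeros when convenient.

## II. SYSTEM MODEL AND PROBLEM DESCRIPTION

### A. System Model

A network is a connected undirected graph on the nodes $1,\dots,M$, with distance $d(i,j)$. The plant is

$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad x(0)=0,$$

where $x$, $u$ and $w$ have one block for each node, $B$ is block diagonal, and $A_{ij}=0$ if $d(i,j)>1$. The vectors $w(k)$ are independent and $\mathcal N(0,W)$, where $W\succeq0$ is arbitrary. A policy $\mu$ makes $u_i(k)$ a measurable function of

$$\mathcal I_i(k)=\{x_j(s):\ s\le k-d(i,j)\}.$$

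On a chain of three nodes, this is the information structure of [1].

### B. Cost Function

With $z=(Q^{1/2}x,R^{1/2}u)$, let

$$J(\mu,W)=\limsup_{n\to\infty}\frac1n\sum_{k=0}^{n-1}\mathbf E\|z(k)\|^2,\qquad J^*(W)=\inf_\mu J(\mu,W).$$

**Assumption 1.** $Q\succeq0$, $R\succ0$, the pair $(Q^{1/2},A)$ is detectable, and $A+BF$ is Schur stable for some block diagonal $F$.

Fix such an $F$, put $v=u-Fx$, and let $G$ be the stable system from $v$ to $z$. It has full column rank on the unit circle: $z=0$ gives $u=0$, then $x=0$ by detectability, and so $v=0$. Let $\sigma_-$ and $\sigma_+$ be the smallest and largest eigenvalues of $G^*G$ on the unit circle. The *condition number* is

$$\kappa=\sigma_+/\sigma_-.$$

It is bounded uniformly in $M$ if, for example, the eigenvalues of $Q$ and $R$ lie in a fixed compact subset of $(0,\infty)$, and both $\|F\|$ and the $\mathcal H_\infty$ gain from $v$ to $x$ are uniformly bounded.

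### C. Problem Formulation

A *gust* is a vector $g\ne0$, with support $E(g)=\{j:g_j\ne0\}$. Apply $w(0)=g$ and no other disturbance, and define

$$\gamma(g)=\min\Big\{\sum_{t\ge0}\|z(t)\|^2:\ u_i(t)=0\text{ for }t\le d(i,E(g))\Big\}.$$

This is a deterministic regulator problem in which the actuators are switched on one after another, so a Riccati recursion solves it. Lemma 2 shows that $\gamma(g)=J^*(gg^T)$. The cost of the worst unit gust is

$$\alpha=\sup_{\|g\|=1}\gamma(g).$$

When $\alpha>0$, the price of correlation is

$$\rho=\sup_{W\ne0}\frac{J^*(W)}{\alpha\operatorname{Tr}W}\ \ge1.$$

With centralized information the optimal cost is linear in $W$, and the corresponding ratio equals one. The problem is to find how large $\rho$ can be under delays.

## III. MAIN RESULT

Put $h_M=\lceil\log_2(M+1)\rceil$.

**Theorem 1.** *Under Assumption 1 there is a linear time-invariant policy $\mu$, independent of $W$, such that*

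$$J(\mu,W)\le C\,\alpha\operatorname{Tr}W\quad\text{for all }W\succeq0,$$

*where*

- *(a) $C=32\kappa h_M$ if the network is a chain;*
- *(b) $C=26\kappa h_M^2$ if the network is a tree;*
- *(c) $C=M$ for any network.*

*On a chain, moreover, every $W$ of rank $r\ge1$ satisfies $J^*(W)\le154\,\kappa r\,\alpha\operatorname{Tr}W$.*

**Theorem 2.** *In each case below there are a plant satisfying Assumption 1 and a covariance $W\succ0$ such that*

$$J^*(W)\ge C\,\alpha\operatorname{Tr}W>0.$$

*The plant has $\kappa=1$, one scalar input per node, and block diagonal $Q$ and $R$. Here $N\ge1$ is an integer and $c_0$ is an absolute constant.*

- *(a) On every network of diameter at least $2^{20N}-1$, with $C=N/14$.*
- *(b) For every $M\ge32^N$, on some tree of maximum degree at most three, with $C=(N+1)^2/676$.*
- *(c) For every sufficiently large $M$, on some network of maximum degree at most three, with $C=M\exp(-c_0\sqrt{\log M}\,\log\log M)$.*

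For bounded $\kappa$, the theorems match up to constants on chains and trees, and up to $M^{o(1)}$ on general networks. The loss in Theorem 2 is not caused by ignorance of $W$ or by a restriction to linear control, since $J^*(W)$ allows every policy designed for $W$.

Theorem 2 also measures the failure of superposition. For its covariance, *every* decomposition $W=\sum_l g_lg_l^T$ satisfies

$$J^*(W)\ge C\sum_lJ^*(g_lg_l^T).$$

By part (a), the worst-case price is unbounded along every growing sequence of networks of bounded degree.

## IV. CONTROLLER DERIVATION

### A. Disturbance Feedback and Single Gusts

The first lemma is the usual change of variables for partially nested systems.

**Lemma 1.** *Under any policy, $u_i(k)$ is a function of*

$$\mathcal W_i(k)=\{w_j(s):\ s+d(i,j)<k\}.$$

*Conversely, any rule that makes $v_i(k)$ a measurable function of $\mathcal W_i(k)$ is realized by a policy.*

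*Proof.* See the appendix. ∎

Call a pair $p=(i,t)$, with $t\in\mathbb Z$, a *slot*. It *sees* node $j$ if $t>d(i,j)$. An input sequence in $\ell^2(\mathbb Z)$ has one block for each slot. Let $\Phi_0g$ be the output caused by $w(0)=g$ when $v=0$.

**Lemma 2.** *We have $J^*(gg^T)=\gamma(g)$, and*

$$\gamma(g)=\min\{\|\Phi_0g+Gv\|^2:\ v\in\ell^2,\ v_p=0\text{ if }p\text{ sees no node of }E(g)\}.\tag{1}$$

*Proof.* See the appendix. ∎

Consider linear maps $K$ from disturbance vectors to input sequences in $\ell^2$. Call $K$ *admissible* if $K_{p,j}=0$ whenever $p$ does not see $j$. By Lemma 1, the rule $v(k)=\sum_tK(t)w(k-t)$ is then a linear time-invariant policy. Its cost is

$$J=\|(\Phi_0+GK)W^{1/2}\|_F^2.\tag{2}$$

*Proof of Theorem 1(c).* For gusts supported on one node $j$, the minimizer in (1) is linear in $g_j$. Use this map as the $j$th block column of $K$. Then

$$\|(\Phi_0+GK)g\|\le\sqrt\alpha\sum_j\|g_j\|\le\sqrt{M\alpha}\,\|g\|,$$

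and (2) gives the result. ∎

This is the policy for independent disturbances [3]. For block diagonal $W$, its cost is at most $\alpha\operatorname{Tr}W$.

### B. Cost Decomposition

Call $P\times E$ a *blind rectangle* if no slot in $P$ sees a node in $E$. For any map $L$ from disturbance vectors to input sequences, define

$$\beta(L)=\sup\{\|L_{P,E}\|:\ P\times E\text{ is blind}\}.$$

In the rest of this section,

$$L=-(G^*G)^{-1}G^*\Phi_0$$

is the optimal noncausal response, and $\beta=\beta(L)$.

**Lemma 3.** *If $K$ is admissible and $\|(L-K)W^{1/2}\|_F^2\le C\beta^2\operatorname{Tr}W$, then its cost is at most $(1+\kappa C)\alpha\operatorname{Tr}W$.*

*Proof.* The range of $Z=\Phi_0+GL$ is orthogonal to that of $G$. Hence

$$\|\Phi_0g+Gv\|^2=\|Zg\|^2+\|G(v-Lg)\|^2.$$

By (1), $\|Z\|^2\le\alpha$. If $P\times E$ is blind and $g$ is supported in $E$, every feasible $v$ in (1) vanishes on $P$. Thus $\gamma(g)\ge\sigma_-\|L_{P,E}g\|^2$, and $\sigma_-\beta^2\le\alpha$. By (2),

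$$J\le\alpha\operatorname{Tr}W+\sigma_+\|(L-K)W^{1/2}\|_F^2,$$

which proves the claim. ∎

Call $P\times E$ a *threshold rectangle* if there are numbers $a_p,b_j$ such that, on this rectangle, $p$ sees $j$ exactly when $a_p>b_j$. By Proposition 1 in the appendix, there is then an admissible $K$ supported on $P\times E$ with

$$\|L_{P,E}-K\|\le\beta.\tag{3}$$

Blind rectangles are a special case, with $K=0$.

**Lemma 4.** *Let $P_1,\dots,P_m$ be disjoint sets of slots and $E_1,\dots,E_m$ disjoint sets of nodes. Suppose that*

$$\Big(\bigcup_{a\in S}P_a\Big)\times\Big(\bigcup_{b\notin S}E_b\Big)$$

*is a threshold rectangle for every $S\subseteq\{1,\dots,m\}$. Then $\sum_{a\ne b}L_{P_a,E_b}$ is within $4\beta$ of an admissible map supported on the same blocks. If all these blocks are blind, that map is zero.*

*Proof.* Choose $S$ uniformly at random. Each block with $a\ne b$ lies in the rectangle with probability $1/4$. Apply (3), average over $S$, and multiply by four. ∎

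### C. Controller for a Chain

On a chain, each slot with $t\ge1$ sees a nonempty interval.

**Lemma 5.** *Let $D_1,\dots,D_m$ be disjoint intervals, with chosen nodes $c_a\in D_a$. Suppose that each slot in $P_a$ sees an interval that contains $c_a$ and lies in $D_a$. Then the rows of $L$ in $\bigcup_aP_a$ have an admissible approximation whose squared error in operator norm is at most $30\beta^2$.*

*Proof.* Add the nodes outside $\bigcup_aD_a$ as one more group, with no slots. By Lemma 4, the part of these rows outside the blocks $P_a\times D_a$ has norm at most $4\beta$.

Whether a slot in $P_a$ sees a node $j\le c_a$ is decided by comparing $j$ with the left endpoint of its interval. For $j>c_a$ it is decided by the right endpoint. So $P_a\times D_a$ consists of two threshold rectangles placed side by side, and (3) approximates it within $\sqrt2\beta$. These blocks have disjoint rows and disjoint columns. The total error is therefore at most $(4+\sqrt2)\beta\le\sqrt{30}\,\beta$. ∎

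*Proof of Theorem 1(a).* Remove the midpoint of the chain and repeat on the two remaining intervals. This gives at most $h_M$ levels, each consisting of disjoint intervals. Assign a slot with $t\ge1$ to the first interval whose midpoint it sees. Everything it sees lies in that interval, so Lemma 5 applies to each level.

The slots with $t\le0$ are blind to all nodes and contribute at most $\beta^2$. Different levels use different rows, so their squared errors add:

$$\|L-K\|^2\le(1+30h_M)\beta^2.$$

Lemma 3 completes the proof. ∎

*Proof of the rank bound.* Write $W=SS^T$, where $S$ has $r$ columns and block rows $S_j$. The rank of an interval is the dimension of the span of the rows of $S$ that belong to it.

Start with the whole chain. In an interval $D$ of positive rank, scan from the left. Mark a *pivot* whenever the nodes after the previous pivot, up to and including the current node, reach the rank of $D$. The maximal subintervals without pivots have smaller rank, and they form the next level. There are at most $r+1$ levels.

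Assign each slot with $t\ge1$ to the deepest interval $D$ that contains everything it sees. There are two cases.

1. The slot sees exactly one pivot of $D$. Its interval then lies strictly between the neighboring pivots, or extends to an end of $D$. Treating odd and even pivots separately, two applications of Lemma 5 cover all such slots of one level.
2. The slot sees at least two pivots, or $D$ has rank zero. The rows of $S$ that it sees then span all those of $D$. We can choose an admissible row $K_p$ with $K_pS=L_{p,D}S$, leaving the error $L_{p,D^c}S$. By Lemma 4, these errors contribute at most $16\beta^2\operatorname{Tr}W$ per level.

Hence $\|(L-K)S\|_F^2\le(1+76(r+1))\beta^2\operatorname{Tr}W$, and Lemma 3 applies. ∎

### D. Controller for a Tree

*Proof of Theorem 1(b).* Every tree has a node whose removal leaves components of at most half its size. Removing such nodes recursively gives at most $h_M$ levels of disjoint subtrees.

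Let $D$ be one of these subtrees and $c$ its removed node. Partition $D$ into $\{c\}$ and the components of $D\setminus\{c\}$. If $i$ and $j$ lie in different parts, then $(i,t)$ sees $j$ exactly when

$$t-d(i,c)>d(c,j).$$

Lemma 4 therefore approximates all entries of $L$ between different parts within $4\beta$. The same bound holds for a whole level, because its subtrees are disjoint.

Each ordered pair $i\ne j$ is separated in exactly one subtree. The entries with $i=j$ form threshold rectangles with disjoint rows and columns, and are approximated within $\beta$. Thus $\|L-K\|\le(1+4h_M)\beta$, and Lemma 3 gives the result. ∎

**Remark 1.** Once $t$ exceeds the diameter, every slot sees every node. These rows of $K$ may be set equal to those of $L$ without increasing the error. Since $L$ is rational, the controller is then a finite-dimensional filter driven by common information, plus finitely many local corrections. This is the architecture found in [1].

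## V. LOWER BOUNDS

### A. From Matrices to Plants

In this section we choose $L$ freely. It has scalar blocks and is supported on slots with $1\le t\le t_*$. For $\eta\sim\mathcal N(0,W_0)$ in $\mathbb R^M$, define

$$V(L,W_0)=\sum_p\operatorname{Var}\big((L\eta)_p\ \big|\ \eta_j:\ p\text{ sees }j\big).$$

**Lemma 6.** *Let $b,C>0$. If $\beta(L)\le b$ and $V(L,W_0)>Cb^2\operatorname{Tr}W_0$, then the conclusion of Theorem 2 holds on this network with the constant $C$.*

*Proof.* Let $\Delta$ be the diameter plus one, and let $\lambda>0$. Node $i$ has the scalar states

$$a_i,\qquad m_{i,j,s}\ \ (d(i,j)+2\le s\le\Delta+t_*),\qquad y_{i,s}\ \ (1\le s\le\Delta).$$

Before disturbances are added, the updates are

$$a_i^+=0,\qquad m_{i,i,2}^+=\lambda a_i,\qquad y_{i,1}^+=\lambda u_i,\qquad y_{i,s}^+=y_{i,s-1}\ \ (s>1).$$

All other memory states obey $m_{i,j,s}^+=m_{i',j,s-1}$. Here $i'=i$ if $s>d(i,j)+2$, and otherwise $i'$ is a fixed neighbor of $i$ closer to $j$. The matrix $A$ respects the network and is nilpotent, so Assumption 1 will hold with $F=0$.

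Let $\eta_i$ be the disturbance on $a_i$, and collect all other disturbances in $\zeta$. When $\zeta=0$, we have $m_{i,j,s}(k)=\lambda\eta_j(k-s)$ and $y_{i,s}(k)=\lambda u_i(k-s)$. Define

$$e_i=\lambda^{-1}\Big(y_{i,\Delta}-\sum_{j,t}L_{(i,t),j}\,m_{i,j,\Delta+t}\Big),\qquad x^TQx=\sum_ie_i^2,\qquad R=\lambda^{-1}I.$$

Then

$$e(k+\Delta)=u(k)-\sum_tL(t)\eta(k-t)+\lambda^{-1}(H\zeta)(k+\Delta),\tag{4}$$

where $H$ is a finite impulse response system independent of $\lambda$. In particular $G^*G=(1+\lambda^{-1})I$, so $\kappa=1$.

For a unit gust $(\eta,\zeta)$, apply $L\eta$ on the slots that see the support of $\eta$, and zero on the others. This input is feasible, and gives

$$\alpha\le(b+\lambda^{-1}\|H\|)^2+\lambda^{-1}\|L\|^2.\tag{5}$$

Now take any $W\succeq\operatorname{diag}(W_0,0)$. Write $w=(\eta',0)+w''$, with independent white Gaussian summands and $\eta'(k)\sim\mathcal N(0,W_0)$. Condition on all of $w''$ and on the variables $\eta'_j(s)$ with $s+d(i,j)<k$. By Lemma 1 this determines $u_i(k)$, so the only remaining randomness in the $i$th component of (4) comes from $\sum_tL(t)\eta'(k-t)$.

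Independence over time gives $\mathbf E\|e(k+\Delta)\|^2\ge V(L,W_0)$ for $k\ge t_*$, under every policy. Hence $J^*(W)\ge V(L,W_0)>0$, and $\alpha>0$ by Theorem 1(c). Choose $\lambda$ large in (5), and take $W=\operatorname{diag}(W_0,0)+\epsilon I$ with $\epsilon$ small. ∎

### B. Chains

We construct a covariance in which, at each of $N$ scales, a group of vehicles must respond to a signal independent of everything it has seen. No single gust will be able to exploit more than a bounded number of scales on average.

Put $q=512$ and $d_h=2^hq^N$ for $0\le h\le N$. Identify $\mathbb R^{d_h}$ with $\mathbb R^{d_{h-1}}\oplus\mathbb R^{d_{h-1}}$. Given orthogonal matrices $U_{h,1},\dots,U_{h,q}$ of size $d_h$, define $\mathcal B_0=\{0\}$ and

$$\begin{aligned}\mathcal C_h&=\{\pm\operatorname{diag}(I,-I)\}\cup\{\operatorname{diag}(Y,Y'):Y,Y'\in\mathcal B_{h-1}\},\\ \mathcal B_h&=\Big\{\frac1q\sum_{s=1}^qU_{h,s}^TC_sU_{h,s}:\ C_s\in\mathcal C_h\Big\}.\end{aligned}$$

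Every $\mathcal B_h$ contains zero.

**Lemma 7.** *The matrices $U_{h,s}$ can be chosen so that $\|Y\|\le1/2$ for every $Y\in\mathcal B_h$ and every $h\le N$.*

*Proof.* See the appendix. ∎

*Proof of Theorem 2(a).*

**Construction.** Consider words of length at most $N$ over the alphabet $\{1,\dots,q\}\times\{0,1\}$. A word of length $N-h$ has *height* $h$. The children of $\nu$ are $\nu s0$ and $\nu s1$, for $1\le s\le q$. These two are *twins*, and the twin of $\omega$ is denoted by $\omega'$. Words of height zero are *leaves*.

Let $f$ assign a vector in $\mathbb R^{d_0}$ to each leaf. For a word of height $h\ge1$, define recursively

$$f_\nu=q^{-1/2}\sum_sU_{h,s}^T\,(f_{\nu s0},f_{\nu s1}).$$

Then $f_\nu=V_\nu^Tf$, where $V_\nu$ is an isometry whose range is supported on the leaves below $\nu$. If $f=V_\nu\xi$, then

$$(f_{\nu s0},f_{\nu s1})=q^{-1/2}U_{h,s}\xi,\tag{6}$$

and the restriction of $f$ to the leaves below any descendant $\omega$ is $V_\omega f_\omega$.

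Put $\ell_h=q^N(4q)^h$, so that $\ell_N=2^{20N}$. Give the empty word a shortest path of the network with $\ell_N$ nodes. Divide the interval of each non-leaf word into $4q$ equal parts, and give every second part to one of its $2q$ children. A word of height $h$ receives $\ell_h$ nodes. Distinct intervals of that height are separated by at least $\ell_h$ nodes. The $d_0$ nodes of each leaf carry the coordinates of $f$ at that leaf.

For each nonempty word $\omega$ of height $h$, choose $d_h\le\ell_h$ slots $(i,\ell_h)$ with $i$ in its interval. Among the leaf coordinates, these slots see exactly those below $\omega$. Define $Lf$ on them to be $f_{\omega'}$. All other rows and columns of $L$ are zero.

**A costly covariance.** Let $\eta=V_\emptyset\xi$ with $\xi\sim\mathcal N(0,I)$. By (6) and induction, each pair $(\eta_{\nu s0},\eta_{\nu s1})$ has a covariance that is a multiple of the identity. So twins are independent. The slots of $\omega$ see only $V_\omega\eta_\omega$, which is independent of their target $\eta_{\omega'}$. Each height carries the full energy of $\eta$, and therefore

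$$V(L,W_0)=N\operatorname{Tr}W_0.\tag{7}$$

**Blind rectangles.** Fix a blind rectangle $P\times E$. Call a word *live* if some leaf coordinate below it lies in $E$, and *dead* otherwise. A live word with a dead twin is *lone*. For $f$ supported in $E$,

$$\|L_{P,E}f\|^2\le\sum_{\omega\text{ dead}}\|f_{\omega'}\|^2=\sum_{\omega\text{ lone}}\|f_\omega\|^2=\sum_{r\ge1}f^T\Pi_rf.\tag{8}$$

Here $\Pi_r$ is the sum of $V_\omega V_\omega^T$ over the lone words of *generation* $r$, meaning those with exactly $r$ lone prefixes, themselves included. Such words have disjoint sets of leaves, so $\Pi_r$ is an orthogonal projection.

For a word $\nu$ of height $h$, let $\Lambda(\nu)$ consist of the first lone words encountered on the paths descending strictly below $\nu$. For any test vector $f=V_\nu\xi$, we claim that

$$\sum_{\omega\in\Lambda(\nu)}\big(\|f_\omega\|^2-\|f_{\omega'}\|^2\big)=\xi^TY_\nu\xi\quad\text{with }Y_\nu\in\mathcal B_h.\tag{9}$$

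For leaves and dead words, $Y_\nu=0$. In general, use (6) and induction on $h$. If exactly one of $\nu s0,\nu s1$ is live, this pair contributes $C_s=\pm\operatorname{diag}(I,-I)$. Otherwise it contributes $C_s=\operatorname{diag}(Y_{\nu s0},Y_{\nu s1})$. This proves (9).

The words in $\Lambda(\nu)$ and their twins have pairwise disjoint sets of leaves. Thus the sum in (9), with the minus sign replaced by a plus sign, is at most $\|\xi\|^2$. Adding the two expressions and using Lemma 7 gives

$$\sum_{\omega\in\Lambda(\nu)}\|f_\omega\|^2\le\tfrac34\|\xi\|^2.$$

Iterating this below each word of generation $r$ yields $\|\Pi_{r+k}\Pi_r\|\le(\sqrt3/2)^k$. By Proposition 2 and (8),

$$\beta(L)^2\le(2+\sqrt3)^2<14.$$

Together with (7) and Lemma 6, this proves part (a). ∎

### C. Trees

A side branch delays the disturbance at its tip. This allows the contributions of different scales to add in amplitude.

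*Proof of Theorem 2(b).*

**Construction.** Use words of length $N$ with letters $(s,o)\in\{0,1\}^2$. Write $a\succ b$ if the first letters at which $a$ and $b$ differ are $(s,1)$ and $(s,0)$, respectively, with the same $s$. Give the letters the following coordinates.

| letter | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| $y$ | 0 | 1 | 4 | 5 |
| $\tau$ | 0 | 2 | 0 | 2 |

For a word $a$, put

$$y_a=\sum_{k=1}^Ny(a_k)8^{N-k},\qquad\tau_a=1+\sum_{k=1}^N\tau(a_k)8^{N-k}.$$

Take a path with positions $0,\dots,8^N-1$, and attach a branch of length $\tau_a$ at each position $y_a$. The positions $y_a$ are distinct, so the degree is at most three. There are at most $32^N$ nodes, and we extend the path to obtain exactly $M$.

The column of word $b$ is placed at the tip of its branch. The row of word $a$ is the slot $(y_a,\tau_a)$. It sees column $b$ exactly when

$$\tau_a-\tau_b>|y_a-y_b|,$$

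that is, when both $\tau+y$ and $\tau-y$ are larger at $a$ than at $b$. On the four letters, these quantities take the values $0,3,4,7$ and $0,1,-4,-3$. Both ranges are less than eight, so the first differing letter decides both comparisons. Hence row $a$ sees column $b$ exactly when $a\succ b$.

Let $\{e_{(0,0)},e_{(0,1)}\}$ and $\{e_{(1,0)},e_{(1,1)}\}$ be orthonormal bases of $\mathbb R^2$, rotated by $\pi/4$ relative to each other. The $4\times2$ matrix $Y$ with rows $e_c^T/\sqrt2$ is an isometry. Define

$$\Pi_k=I_4^{\otimes k}\otimes(YY^T)^{\otimes(N-k)},\qquad L=\sum_{k=0}^N\Pi_k,\qquad W_0=\Pi_0.$$

**A costly covariance.** Since $\Pi_k\Pi_0=\Pi_0$, we have $L\eta=(N+1)\eta$. Also $(\Pi_0)_{ab}=0$ whenever $a\succ b$. Each target is therefore independent of everything its row sees, and

$$V(L,W_0)=(N+1)^2\operatorname{Tr}W_0.$$

**Blind rectangles.** Let $P\times E$ be blind. Call a prefix *mixed* if it has an extension in $P$ and an extension in $E$. Let $D_k$ be the coordinate projection onto words whose prefix of length $k$ is mixed. The matrix $\Pi_k$ is block diagonal with respect to these prefixes. So $\Pi_kD_k$ is an orthogonal projection, and

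$$L_{P,E}=\Big(\sum_k\Pi_kD_k\Big)_{P,E}.$$

For any prefix $\nu$ and any $s$, at most one of $\nu(s,0)$ and $\nu(s,1)$ is mixed, since otherwise the rectangle would not be blind. Consequently

$$\sum_{c:\ \nu c\text{ mixed}}\tfrac12e_ce_c^T\preceq\theta^2I,\qquad\theta^2=\tfrac12+\tfrac1{2\sqrt2}.\tag{10}$$

Let $k<l$. In the block of a prefix $\nu$ of length $k$, compressing $D_l$ by $Y^{\otimes(N-k)}$ gives

$$\sum_{\nu c_1\cdots c_{l-k}\text{ mixed}}\Big(\bigotimes_{m=1}^{l-k}\tfrac12e_{c_m}e_{c_m}^T\Big)\otimes I.$$

Prefixes of mixed words are mixed. Applying (10) from the last letter to the first bounds this matrix by $\theta^{2(l-k)}I$. Thus $\|\Pi_lD_l\,\Pi_kD_k\|\le\theta^{l-k}$. Proposition 2 gives $\beta(L)\le(1+\theta)/(1-\theta)<26$, and Lemma 6 applies. ∎

### D. General Networks

*Proof of Theorem 2(c).*

**A Gram matrix without large zero-free rectangles.** Let $s$ be a large multiple of four. Let $\Sigma$ be the set of vectors in $\{\pm s^{-1/2}\}^s$ whose entries sum to zero, so that $|\Sigma|\ge2^s/(s+1)$. Two such vectors are orthogonal exactly when they share $s/4$ positive positions.

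By Proposition 3 there is an absolute $c>0$ with the following property for large $s$. If no vector of $X\subseteq\Sigma$ is orthogonal to a vector of $X'\subseteq\Sigma$, then

$$|X||X'|\le2^{-cs}|\Sigma|^2.\tag{11}$$

Put $n=2^{s^2}$, $k=\lceil s/c\rceil$ and $\Lambda=k2^s+1$. Sample $a_1,\dots,a_n$ independently and uniformly from $\Sigma^k$. If a product set has density $\delta$ and contains $m$ samples, then $\mathbf E\,2^m=(1+\delta)^n\le2^{2n\delta}$. Hence

$$m\le2n\delta+\Lambda\tag{12}$$

fails with probability at most $2^{-\Lambda}$. There are at most $2^{k|\Sigma|}$ product sets, so we can fix a sample for which (12) holds for all of them.

Let $T$ be the Gram matrix of the unit vectors $a_{i1}\otimes\cdots\otimes a_{ik}$. Its rank is at most $r=s^k$. Moreover, $T_{ij}=0$ exactly when $a_{il}\perp a_{jl}$ for some $l$.

Suppose that $T_{P,E}$ has no zero entry. Applying (11) in each coordinate places the samples indexed by $P$ and by $E$ in product sets whose densities satisfy $\delta\delta'\le2^{-csk}\le1/n$. Since $|T_{ij}|\le1$ and $\Lambda\le n$ for large $s$,

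$$\|T_{P,E}\|^2\le|P||E|\le(2n\delta+\Lambda)(2n\delta'+\Lambda)\le9n\Lambda.\tag{13}$$

**The network.** Start with four layers: $n$ sources, left hubs, right hubs, and $n$ actuators. Hubs on each side are labeled by pairs $(l,a)$, with $1\le l\le k$ and $a\in\Sigma$. Join source $j$ to the left hubs $(l,a_{jl})$, and actuator $i$ to the right hubs $(l,a_{il})$. Delete the unused hubs, and join a left hub $(l,a)$ to a right hub $(l,a')$ when $a\perp a'$. A path of three edges joins source $j$ to actuator $i$ exactly when $T_{ij}=0$.

For large $s$ there are at most $3nk$ edges, and each vertex has at most $n$ neighbors in each adjacent layer. Put $h=s^2+1$ and replace every edge by a path of length $2h$. At each original vertex, merge the half-paths leading toward the same layer into a tree, keeping their far ends distinct. This tree consists of one edge followed by a binary tree of depth $s^2$.

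The new graph has layers $0,\dots,6h$, and its edges join consecutive layers. Paths that cross the layers monotonically correspond to such paths in the old graph. So source $j$ and actuator $i$ are within distance $6h$ exactly when $T_{ij}=0$.

Finally, string all sources and actuators together by new paths of length $6h+1$. This preserves the last property. The resulting network is connected, has degree at most three, and has $O(nkh)$ nodes.

**The estimate.** Let $L$ equal $T$, with its columns at the sources and its rows at the actuator slots of time $6h+1$. By (13), $\beta(L)^2\le9n\Lambda$.

Take $W_0=T$ on the sources, so that $\operatorname{Tr}W_0=n$. The variable $\eta_i$ has variance one and is independent of everything row $i$ sees. Its covariance with $(T\eta)_i$ is $(T^2)_{ii}$. Therefore

$$V(L,W_0)\ge\sum_i\big((T^2)_{ii}\big)^2\ge\frac{(\operatorname{Tr}T^2)^2}{n}\ge\frac{n^3}{r^2}.$$

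Lemma 6 applies with $C=n/(10r^2\Lambda)=n\,2^{-O(s\log s)}$.

Given a large $M$, take the largest $s$ for which the construction has at most $M$ nodes. Add the missing nodes as a path attached to the first node of the string, which has degree two. Then $n\ge M2^{-O(s)}$ and $s\le\sqrt{\log_2M}$, which gives the stated constant. ∎

**Remark 2.** The proof of Lemma 6 also allows $W=\operatorname{diag}(W_0,0)$. In the last construction this covariance has rank $M^{o(1)}$. The rank bound of Theorem 1 therefore fails on general networks.

## VI. SUMMARY AND CONCLUSIONS

For well-conditioned, locally stabilizable plants, we have determined how far single-gust Riccati costs can be from the cost of general correlated disturbances. On a platoon the largest gap is of order $\log M$, and one controller meets this bound for all covariances. Branching raises the gap to order $\log^2M$. Some networks of degree three raise it almost to the maximum possible value $M$.

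The lower bounds are asymptotic. Their constants are poor, and their plants have growing local memory, so they do not predict a large loss for a short platoon of trucks. The sharp dependence on $\kappa$, and the price for plants of bounded local state dimension, remain open.

## APPENDIX

### A. Preliminaries

**Proposition 1** ([7], [8]). *Let $T$ be a bounded block matrix with finitely many block columns. Attach real numbers $a_p$ to its block rows and $b_j$ to its block columns. There is a matrix $K$, with $K_{p,j}=0$ whenever $a_p\le b_j$, such that*

$$\|T-K\|=\max_\tau\|T_{\{p:a_p\le\tau\},\{j:b_j\ge\tau\}}\|.$$

**Proposition 2** (a case of the Cotlar–Stein lemma). *If finitely many orthogonal projections satisfy $\|\Pi_r\Pi_s\|\le\theta^{|r-s|}$ with $\theta<1$, then $\|\sum_r\Pi_r\|\le(1+\theta)/(1-\theta)$.*

*Proof.* The sum equals $SS^T$ for $S=[\Pi_1\ \Pi_2\ \cdots]$. The norm of $S^TS$ is at most that of the scalar matrix $[\theta^{|r-s|}]$, which is bounded by its largest row sum. ∎

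**Proposition 3** ([15]). *There is $\epsilon>0$ such that the following holds for all sufficiently large multiples $s$ of four. If $\mathcal F$ and $\mathcal F'$ are families of subsets of $\{1,\dots,s\}$, and $|X\cap X'|\ne s/4$ for all $X\in\mathcal F$ and $X'\in\mathcal F'$, then $|\mathcal F||\mathcal F'|\le(4-\epsilon)^s$.*

### B. Proof of Lemma 1

If $s\le k-d(i,j)$, the triangle inequality gives $\mathcal W_j(s)\subseteq\mathcal W_i(k)$ and $\mathcal I_j(s)\subseteq\mathcal I_i(k)$. The state equation and induction on $k$ then show that $x_i(k)$ and $u_i(k)$ are functions of $\mathcal W_i(k)$.

Conversely, suppose that the rule has been realized before time $k$. If $s+d(i,j)<k$, every term on the right of

$$w_j(s)=x_j(s+1)-\sum_{l:\,d(j,l)\le1}A_{jl}x_l(s)-B_ju_j(s)$$

is determined by $\mathcal I_i(k)$. Node $i$ can thus compute $v_i(k)$ and apply $u_i(k)=F_ix_i(k)+v_i(k)$. ∎

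### C. Proof of Lemma 2

Write $E=E(g)$. Suppose that either $u$ or $v$ vanishes on the slots with $t\le d(i,E)$. By induction, $x$ vanishes there too, and hence so does the other input. A trajectory of finite cost has $u\in\ell^2$, and $x\in\ell^2$ by detectability. Thus $v\in\ell^2$, which gives (1). The minimum is attained because $G$ is bounded below.

For $W=gg^T$, write $w(s)=\xi(s)g$, with independent standard normal variables $\xi(s)$. Let $v^\circ$ minimize (1). Node $i$ knows $\xi(s)$ once $k-s>d(i,E)$, so $v(k)=\sum_sv^\circ(k-s)\xi(s)$ is a policy. Its cost is $\gamma(g)$.

For the reverse inequality, take any policy of finite cost and put

$$x^s(t)=\mathbf E\{x(s+t)\xi(s)\},\qquad u^s(t)=\mathbf E\{u(s+t)\xi(s)\}.$$

This is a deterministic trajectory driven by the gust $g$. By Lemma 1, $u_i^s(t)=0$ for $t\le d(i,E)$. Let $\gamma_n(g)$ be the minimum in the definition of $\gamma(g)$ with the sum restricted to $t<n$. Bessel's inequality gives

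$$\sum_{k<n}\mathbf E\|z(k)\|^2\ge\sum_{s<n}\gamma_{n-s}(g).$$

Since $R\succ0$, the finite-horizon minimizers are bounded in $\ell^2$. A coordinatewise convergent subsequence shows that $\gamma_n(g)$ increases to $\gamma(g)$. Dividing by $n$ proves the claim. ∎

### D. Proof of Lemma 7

We choose the matrices by induction on $h$. All members of $\mathcal C_h$ are symmetric, have trace zero, and have norm at most one. The recursion $|\mathcal C_h|\le3|\mathcal B_{h-1}|^2$ and $|\mathcal B_h|\le|\mathcal C_h|^q$ gives

$$|\mathcal C_h|^q\le3^{(2q)^h-1}\le3^d,\qquad d=d_h.$$

Fix $C\in\mathcal C_h$, with eigenvalues $c_i$. Let $\xi$ be standard Gaussian in $\mathbb R^d$ and put $y=\xi/\|\xi\|$. Since $\mathbf E\{\xi^TC\xi\mid y\}=d\,y^TCy$, Jensen's inequality gives, for $|\tau|\le1/4$,

$$\mathbf E\,e^{\tau d\,y^TCy}\le\prod_i(1-2\tau c_i)^{-1/2}\le e^{2\tau^2d}.$$

The last step uses $\sum_ic_i=0$ and $-\log(1-t)\le t+t^2$ for $|t|\le1/2$.

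Choose $U_{h,1},\dots,U_{h,q}$ independently from Haar measure. Fix a tuple $(C_s)$ and a unit vector $y$, and put $Y=q^{-1}\sum_sU_{h,s}^TC_sU_{h,s}$. Markov's inequality with $\tau=\pm1/16$ gives

$$\Pr\{|y^TYy|>1/4\}\le2e^{-qd/128}=2e^{-4d}.$$

The unit sphere has a $1/4$-net with at most $9^d$ points, and $\|Y\|$ is at most twice the maximum of $|y^TYy|$ over that net. The probability that some tuple has $\|Y\|>1/2$ is therefore at most $2(27e^{-4})^d<1$. A suitable choice exists. ∎
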